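\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{fullpage}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\renewcommand{\P}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\med}{\widehat{\mathrm{med}}}
\newcommand{\gaussdist}{\mathcal N}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{A short proof of the deviation bounds for the empirical median\\
in heteroscedastic settings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Louati gave non-asymptotic upper and lower bounds on the error of the empirical
median of independent symmetric observations with a common center and unequal
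scales. We give a short proof of both, by conditioning on the distances of the
observations to the center. The lower bound, which takes up most of the original
argument, is reduced to linearity of expectation and the ratio of two
consecutive binomial coefficients. It needs no change of measure, no
concentration inequality and no splitting of the sample. Both bounds keep their
full range of confidence levels and their truncation indices. The constant of
the lower bound improves from $0.13$ to $0.3$, and $\log(2/\delta)$ becomes
$\log(1/\delta)$ in the upper bound.
\end{abstract}

\tableofcontents

\section{Introduction}
\label{sec:introduction}

Consider independent real observations $X_1,\dots,X_n$, each with a law that is
symmetric about the same unknown point $\theta$. Their scales
$0<\sigma_1\le\dots\le\sigma_n$ are unknown as well, and may be of very
different sizes. One large scale is enough to spoil the empirical mean, and the
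Gaussian maximum likelihood estimator, with weights $\sigma_i^{-2}$, cannot be
computed from the data. The empirical median has neither defect.

Louati~\cite{louati} bounded the error of the median at confidence level
$1-\delta$ from above and from below by quantities of the form
\[
c\,\frac{\sqrt{n\log(1/\delta)}}{\sum_{i=j+1}^n\sigma_i^{-1}},
\qquad j=\big\lfloor c'\sqrt{n\log(1/\delta)}\big\rfloor .
\]
This pair of bounds is the main result of~\cite{louati}, and our purpose is to
prove it more simply. If $A$ is the expected number of observations in
$[\theta-t,\theta+t]$, we show that
\begin{equation}
\label{eq:summary}
\frac12\exp\Big(-\frac{4A^2}{n}\Big)\le \P\big(|\med-\theta|>t\big)
\le\exp\Big(-\frac{A^2}{2n}\Big),
\end{equation}
where the left inequality assumes $A\le n/8$. The two bounds then follow from a
choice of $t$.

The main idea concerns the left inequality. The number of observations that are
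closer to $\theta$ than the median has a classical distribution, which does not
depend on the laws of the $X_i$ and has non-increasing weights
$u_0\ge u_1\ge\cdots$. This monotonicity alone shows that the error is at most
$t$ with probability at most $Au_0$, and exceeds $t$ with probability at least
$Au_{\lfloor 2A\rfloor}$. These two probabilities add up to one, so only the
ratio of two weights has to be estimated.

\paragraph{Notations}
We write $X_{(1)}\le\dots\le X_{(n)}$ for the ordered sample and set
\[
m=\lfloor n/2\rfloor,\qquad \med=X_{(m+1)} .
\]
Thus $\med\ge t$ exactly when at least $n/2$ observations are $\ge t$, which is
the convention used in \cite[proof of Lemma~3]{louati}. For $t\ge0$, let
\[
N(t)=\#\{i:|X_i-\theta|\le t\},\qquad
A(t)=\E N(t)=\sum_{i=1}^n\P(|X_i-\theta|\le t).
\]

\paragraph{Structure of the paper}
Section~\ref{sec:median} states the two bounds and the one lemma that we need.
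Section~\ref{sec:discussion} describes where the ingredients come from, compares
the argument with the original one, and discusses the hypotheses. All proofs are
in Section~\ref{sec:proofs}.

\section{Analysis of the empirical median: Main results}
\label{sec:median}

\subsection{Upper bound}

The first result is \cite[Theorem~1]{louati}, with $\log(1/\delta)$ in place of
$\log(2/\delta)$ in the numerator.

\begin{theorem}
\label{thm:upper}
Let $C>0$ and $\exp(-2nC^2)<\delta<1$. Suppose that $X_1,\dots,X_n$ are
independent, symmetric about $\theta$, and satisfy
\begin{equation}
\label{eq:mass}
\P(|X_i-\theta|\le t)\ge 2C\,\frac{t}{\sigma_i}
\qquad\text{for } 0\le t\le\sigma_i,\quad 1\le i\le n .
\end{equation}
Then, with probability at least $1-\delta$,
\[
|\med-\theta|\le\frac{1}{C\sqrt2}\,
\frac{\sqrt{n\log(1/\delta)}}{\sum_{i=j+1}^n\sigma_i^{-1}},
\qquad\text{where } j=\Big\lfloor\frac{1}{C\sqrt2}\sqrt{n\log(1/\delta)}\Big\rfloor .
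\]
\end{theorem}

\paragraph{Remark}
In~\cite{louati} the hypothesis is written
$\P(\theta\le X_i\le\theta+t)\ge Ct/\sigma_i$. This is the same as
\eqref{eq:mass} when $X_i$ has no atom at $\theta$, which is tacitly assumed
there: the proof of \cite[Lemma~3]{louati} uses $\P(X_i\ge\theta)=1/2$. Our
formulation allows atoms. The one-sided formulation cannot allow them, as an
example in Section~\ref{sec:discussion} shows.

\medskip
For Gaussian data we obtain the following statement. It implies
\cite[Corollary~1]{louati}, because $\sqrt{e\pi}<2.93$.

\begin{corollary}
\label{cor:gaussian}
Let $X_i\sim\gaussdist(\theta,\sigma_i^2)$ be independent and let
$\exp(-n/(e\pi))<\delta<1$. With probability at least $1-\delta$,
\[
|\med-\theta|\le\frac{\sqrt{e\pi\, n\log(1/\delta)}}{\sum_{i=j+1}^n\sigma_i^{-1}},
\qquad\text{where } j=\big\lfloor\sqrt{e\pi\, n\log(1/\delta)}\big\rfloor .
\]
\end{corollary}

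\subsection{Lower bound}

The second result is \cite[Theorem~2]{louati}, with $0.3$ in place of $0.13$.

\begin{theorem}
\label{thm:lower}
Let $X_i\sim\gaussdist(\theta,\sigma_i^2)$ be independent and let
$\exp(-(\sqrt2-1)^2n)<\delta<1/4$. With probability at least $\delta$,
\[
|\med-\theta|>0.3\,\frac{\sqrt{n\log(1/\delta)}}{\sum_{i=j+1}^n\sigma_i^{-1}},
\qquad\text{where } j=\big\lfloor0.05\sqrt{n\log(1/\delta)}\big\rfloor .
\]
\end{theorem}

Its proof uses the following form of a classical identity for order statistics
\cite{govindarajulu,balakrishnan,bgb}. We prove the identity by a direct count
in Section~\ref{sec:proof-lemma}.

\begin{lemma}
\label{lem:rank}
Let $X_1,\dots,X_n$ be independent and symmetric about $\theta$, and let
$t\ge0$. Then
\[
\P\big(|\med-\theta|>t\big)=\P\big(R\ge N(t)\big),
\]
where $R$ is independent of $N(t)$, takes its values in $\{0,\dots,m\}$, and
has weights
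\[
u_r:=\P(R=r)=2^{-(2m-r)}\binom{2m-r}{m}.
\]
\end{lemma}

\section{Discussion and prior work}
\label{sec:discussion}

\paragraph{Prior work}
Xia~\cite{xia} applied Hoeffding's inequality to the number of observations
above a threshold. This bounds the error of the median in terms of
$\sum_i\sigma_i^{-1}$, provided that $\sigma_1$ is not too small. Devroye,
Lattanzi, Lugosi and Zhivotovskiy~\cite{devroye} allowed arbitrary scales, at the
price of a logarithmic factor. Their proof already conditions on the distances
$|X_i-\theta|$ and compares the error with one of these distances, whose rank is
fixed in advance. Louati~\cite{louati} removed the logarithmic factor and gave
the lower bound, of which we know no other proof. Estimators that make better use
of the most accurate observations are studied in
\cite{pensia,devroye,compton,han}.

Lemma~\ref{lem:rank} comes from an older line of work.
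Govindarajulu~\cite{govindarajulu} expressed the moments of the order statistics
of a symmetric sample through those of its absolute values.
Balakrishnan~\cite{balakrishnan} extended these relations to non-identically
distributed variables, and Balakrishnan, Govindarajulu and
Balasubramanian~\cite{bgb} gave probabilistic proofs. The weights $u_r$ are those
of Banach's matchbox problem \cite[Section~VI.8]{feller}. We claim no novelty for
the lemma. Our contribution is the way the lower bound is drawn from it, namely
the two inequalities \eqref{eq:two} below.

\paragraph{Comparison with the previous proof.}
The lower bound of~\cite{louati} is obtained by splitting the sample according to
whether $\sigma_i<t$. One part is handled by Hoeffding's inequality, and the
other by a reverse tail inequality for non-identical Bernoulli variables
\cite[Lemma~1 and Corollary~2]{louati}. That inequality is in turn derived from a
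change of measure, a second use of Hoeffding's inequality, and comparisons
between the total variation, Kullback--Leibler and $\chi^2$
divergences.\footnote{The range of \cite[Lemma~1]{louati} also has to be
restricted. For success probabilities $0.74$ and $\delta=2e^{-n}$, it gives
positive probability to a sum of $n$ Bernoulli variables being at least $1.04n$.
Theorem~\ref{thm:lower} shows that the conclusion about the median is correct
nonetheless.}
None of these steps occurs here, and no outside result replaces them. The
unequal scales cause no difficulty because the proof uses nothing about $N(t)$
except its mean.

The upper bound was already the easier half. We keep the exponential moment
method of \cite{xia,louati}, and the choice of $t$, with its two cases, is
Louati's. We replace the union bound over the two tails by a reflection. The
union bound leads to an index $j$ defined with $\log(2/\delta)$, whereas the
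reflection gives the index with $\log(1/\delta)$ that appears in the statement
of \cite[Theorem~1]{louati}.

\paragraph{Extension to non-symmetric and non-Gaussian variables.}
The extensions indicated in~\cite{louati} also follow. Assume only that the $X_i$
are independent and that $\P(X_i<\theta)=\P(X_i>\theta)=1/2$. Then
Theorem~\ref{thm:upper} holds if $[\theta-t,\theta]$ and $[\theta,\theta+t]$ each
contain $X_i$ with probability at least $Ct/\sigma_i$ for $0\le t\le\sigma_i$.
Theorem~\ref{thm:lower} holds if each $X_i$ has a density bounded by
$1/(\sigma_i\sqrt{2\pi})$. See Section~\ref{sec:complements}.

\paragraph{Limits of the statements.}
Two conventions that are implicit in~\cite{louati} are needed for its upper bound
to be true.

The first is the absence of atoms under the one-sided hypothesis. Take $n=3$ and
$\theta=0$, and let each $X_i$ equal $-1,0,1$ with probabilities
$\frac14,\frac12,\frac14$. The one-sided hypothesis holds with $C=1/2$ and
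arbitrarily small $\sigma_i$, and $\delta=1/4>e^{-3/2}$ is admissible. Yet
$|\med|=1$ with probability $5/16>\delta$.

The second is that the median is an order statistic when $n$ is even. Take two
Gaussian observations with $\sigma_1=1$, and fix $\delta$ so close to $1$ that
$j=0$. As $\sigma_2\to\infty$ the upper bound stays bounded, so the probability
that the midpoint $(X_1+X_2)/2$ satisfies it tends to $0$. Little is lost with
another convention, however. For $n=2m$ and any estimator with values in
$[X_{(m)},X_{(m+1)}]$, we show in Section~\ref{sec:complements} that
Theorem~\ref{thm:upper} holds with probability $1-2\delta$, and that
Theorem~\ref{thm:lower} holds with the original constant $0.13$.

\section{Proofs}
\label{sec:proofs}

\paragraph{Assumption}
After a translation, $\theta=0$. By symmetry and independence we can write
$X_i=\eps_i|X_i|$, where $\eps_1,\dots,\eps_n$ are independent fair signs,
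independent of $(|X_1|,\dots,|X_n|)$. (When $X_i=0$, its sign is drawn by a coin
toss.) For a given $t\ge0$ we abbreviate
\[
N=N(t),\qquad A=A(t),\qquad p=\P(|\med|>t),\qquad L=\log(1/\delta).
\]

\subsection{Proof of Theorem \ref{thm:upper}}

\begin{proof}
Let $Y_i=1$ if $X_i>t$ and $Y_i=-1$ otherwise, and let $T=\sum_iY_i$. We have
$\P(\med>t)=\P(T\ge0)$ and, by symmetry, $\P(\med<-t)=\P(T>0)$.

Write $T=W-N$ with $W=\sum_{i:|X_i|>t}\eps_i$, so that $\E T=-A$. Given the
absolute values, $W$ is a sum of fair signs. Since binomial coefficients decrease
away from the middle, $W$ is at least as likely to equal $N-v$ as $N+v$, for each
integer $v\ge1$. Hence $\P(T=-v)\ge\P(T=v)$, and for every real $\lambda$,
\[
p=\P(T=0)+2\,\P(T>0)
\le\P(T=0)+\sum_{v\ge1}\big(e^{\lambda v}+e^{-\lambda v}\big)\P(T=v)
\le\E e^{\lambda T}.
\]
Hoeffding's lemma~\cite{hoeffding} states that
$\E e^{\lambda Y}\le e^{\lambda\E Y+\lambda^2/2}$ whenever $|Y|\le1$. Applying it
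to each $Y_i$ with $\lambda=A/n$ gives
\begin{equation}
\label{eq:upper}
p\le\exp\big(-A^2/(2n)\big).
\end{equation}

Now let $x=\sqrt{nL}/(C\sqrt2)$. The condition on $\delta$ gives
$j=\lfloor x\rfloor<n$, so we may take $t=x/\sum_{i>j}\sigma_i^{-1}$. By
\eqref{eq:mass}, $A\ge2C\sum_i\min(1,t/\sigma_i)$. If $t\ge\sigma_{j+1}$, the
first $j+1$ terms of this sum add up to $j+1>x$. Otherwise the terms with $i>j$
add up to $x$. In both cases $A\ge2Cx=\sqrt{2nL}$, and \eqref{eq:upper} yields
$p\le\delta$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}

\begin{proof}
We first consider any independent symmetric sample and any $t$ with $A\le n/4$.
Set $k=\lfloor2A\rfloor$, so that $k\le m$. The weights of Lemma~\ref{lem:rank}
are non-increasing, because
\[
\frac{u_r}{u_{r+1}}=1+\frac{r}{2m-2r}\qquad(0\le r<m).
\]
Given $N$, the event $R<N$ involves at most $N$ values of $R$, each of weight at
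most $u_0$. The event $N\le R\le k$ involves at least $k+1-N$ values, each of
weight at least $u_k$. Taking expectations,
\begin{equation}
\label{eq:two}
1-p\le u_0A\qquad\text{and}\qquad p\ge u_k(k+1-A)\ge u_kA .
\end{equation}
Therefore $1-p\le(u_0/u_k)\,p$. For $r<k$ we have $2m-2r\ge n+1-2k\ge n+1-4A$, so
\[
\log\frac{u_0}{u_k}\le\sum_{r=0}^{k-1}\frac{r}{2m-2r}\le\frac{2A^2}{n+1-4A}.
\]
We conclude that
\begin{equation}
\label{eq:lower}
\frac1p\le1+\exp\Big(\frac{2A^2}{n+1-4A}\Big).
\end{equation}
In particular $p\ge\frac12\exp(-4A^2/n)$ when $A\le n/8$, which completes the
proof of \eqref{eq:summary}.

In the Gaussian case, $\P(|X_i|\le t)\le\sqrt{2/\pi}\,t/\sigma_i\le0.8\,t/\sigma_i$.
Take $t=0.3\sqrt{nL}/\sum_{i>j}\sigma_i^{-1}$, and bound the first $j$ terms of
$A$ by $1$. Since $\sqrt{nL}<(\sqrt2-1)n<0.42\,n$,
\[
A\le j+0.8\,t\sum_{i>j}\sigma_i^{-1}\le0.29\sqrt{nL}\le\frac n8 .
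\]
Thus $4A^2/n\le L/2$, and $p\ge\frac12\sqrt\delta\ge\delta$ because $\delta<1/4$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:rank}}
\label{sec:proof-lemma}

\begin{proof}
List the observations by decreasing absolute value, breaking ties by index. Read
along this list, the signs are still independent and fair, and they are
independent of the absolute values.

The observations with a minus sign appear in the list as $X_{(1)},X_{(2)},\dots$,
and those with a plus sign appear as $X_{(n)},X_{(n-1)},\dots$. So the median
$X_{(m+1)}$ stands at the $(m+1)$-th minus sign or at the $(n-m)$-th plus sign;
exactly one of the two exists. Call this position $n-R$. Then $0\le R\le m$, and
$R$ is independent of $N$, since it depends only on the sequence of signs. The
observations with $|X_i|\le t$ fill the last $N$ positions, so $|\med|>t$ if and
only if $R\ge N$.

Finally, $R=r$ means that position $n-r$ holds either a minus sign preceded by
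exactly $m$ minus signs, or a plus sign preceded by exactly $n-m-1$ plus signs.
Hence
\[
\P(R=r)=2^{-(n-r)}\left[\binom{n-r-1}{m}+\binom{n-r-1}{n-m-1}\right]
=2^{-(2m-r)}\binom{2m-r}{m}.
\]
In the last step, the two binomial coefficients are equal if $n=2m+1$, and
Pascal's rule applies if $n=2m$.
\end{proof}

\subsection{Elementary complements}
\label{sec:complements}

Both theorems are now proved. It remains to check the corollary and the variants
mentioned in Section~\ref{sec:discussion}.

\paragraph{Proof of Corollary \ref{cor:gaussian}}
On $[-\sigma_i,\sigma_i]$ the density of $X_i$ is at least
$1/(\sigma_i\sqrt{2e\pi})$. So \eqref{eq:mass} holds with $C=1/\sqrt{2e\pi}$, and
Theorem~\ref{thm:upper} applies. \qed

\paragraph{Proof of the extension to non-symmetric variables}
Let $q_i^\pm=\P(\pm X_i>t)\le1/2$. The probability
\[
p=\P\big(\#\{i:X_i>t\}\ge n/2\big)+\P\big(\#\{i:X_i<-t\}>n/2\big)
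\]
is a non-decreasing function of the $2n$ numbers $q_i^\pm$. If $q_i^+$ and
$q_i^-$ are both replaced by their maximum, or both by their minimum, they become
the tail probabilities of a symmetric variable. Hence \eqref{eq:upper} holds with
$A=\sum_i(1-2\max_\pm q_i^\pm)$, and \eqref{eq:lower} holds with
$A=\sum_i(1-2\min_\pm q_i^\pm)$. Now $1-2q_i^\pm=2\,\P(0\le\pm X_i\le t)$. Under
the respective hypotheses, this is at least $2C\min(1,t/\sigma_i)$, or at most
$\min(1,0.8\,t/\sigma_i)$. These are the only estimates that were used once $t$
was chosen. \qed

\paragraph{Proof of the bounds for other definitions of the median}
Let $n=2m$ and $M\in[X_{(m)},X_{(m+1)}]$. If $|M|>t$, then $X_{(m+1)}>t$ or
$X_{(m)}<-t$. By symmetry these two events have the same probability, which is
at most $p$. This gives the upper bound with probability $1-2\delta$.

For the lower bound, take $t=0.13\sqrt{nL}/\sum_{i>j}\sigma_i^{-1}$, so that
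$A\le0.154\sqrt{nL}\le0.065\,n$. Add to the sample one observation equal to $0$.
The median of the enlarged sample is the point of $[X_{(m)},X_{(m+1)}]$ closest
to $0$, so its absolute value is at most $|M|$. Since $n$ is even and
$\log4<L<(\sqrt2-1)^2n$, we have $n\ge10$ and $\sqrt{nL}>3.7$. It follows that
\[
A+1\le\frac n4,\qquad A+1\le0.43\sqrt{nL},\qquad n+2-4(A+1)\ge\frac n2 .
\]
We may therefore apply \eqref{eq:lower} to the enlarged sample, with $n+1$ and
$A+1$ in place of $n$ and $A$. The exponent is at most $4(0.43)^2L\le3L/4$, and
so, as $\delta<1/4$,
\[
\P(|M|>t)\ge\frac1{1+\delta^{-3/4}}=\frac{\delta}{\delta+\delta^{1/4}}\ge\delta .
\]
This is the lower bound with constant $0.13$. \qed

\end{document}
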